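# A Short Proof of the Equilibrium Theorem for Neyman-Pearson Detection under Strategic Evasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Chen and Zhu describe how an attacker who pays a Kullback-Leibler (KL) cost for distorting messages plays against a passive and a proactive Neyman-Pearson detector. Their main result is a three-region formula for the proactive case, derived from the Karush-Kuhn-Tucker (KKT) conditions of an infinite-dimensional program. We prove it from a single identity, which also gives uniqueness of the optimal strategy and its cost under a weaker hypothesis. The passive theorem follows in the same way. The formula holds in the sense that the KKT conditions address: it is optimal among strategies consistent with the detector's rule. We show by example that it is not optimal if the attacker may also move the detector's region of rejection. For that nonconvex problem, we prove that the formula becomes correct once one cutoff is changed.

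## I. Introduction

An intrusion detector often receives messages that an adversary has already altered. Hu, Chen and Zhu [1] model this as a game. A user is either normal or abnormal. An attacker (He) knows which, and changes the distribution of the user's messages at a KL cost with weight $\lambda$. A detector (She) then tests the two hypotheses. A passive detector builds her test from the original distributions, and a proactive detector builds it from the distorted ones.

The passive game is solved in [1, Theorem 1]. The central result is the solution of the proactive game for $0<\lambda<\infty$, stated as [1, Proposition 3] and called Theorem 3 in the appendix of that paper. Its proof splits the two strategies into four functions, writes generalized KKT conditions, separates cases by complementary slackness, and solves for a function-valued multiplier. Further details are deferred to a supplement.

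This paper makes two contributions. The first is a proof of both results in a few lines (Theorems 1 and 2). We measure the KL cost from the proposed strategies instead of from the original distributions. The attacker's cost then becomes a constant plus nonnegative terms, all of which vanish at the proposed strategies. No derivative, multiplier theorem or constraint qualification is needed, and no lemma of [1] is used.

The second contribution settles the scope of the proactive result. The KKT conditions in [1] hold the region of rejection fixed, but their solution is then identified with the optimum over all regions. This identification is false, even under all the assumptions of [1]. Theorem 3 gives the true optimum, again by an elementary argument.

Sections II and III treat passive and proactive detectors. Section IV covers repeated observations, Section V contains the counterexamples, and Section VI concludes. The appendix concerns only the corrected statement and the existence of the parameter in the formula.

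### A. Related Works

The model and the formulas of Theorems 1 and 2 are due to [1]. We know of no other proof of the proactive formula, although we have not seen the supplement to [1]. Hu and Zhu [2] treat a quantum version of the passive game by first-order conditions. Three-region densities with a geometric mean in the middle appeared earlier in Levy's work on robust testing over KL balls [3], also through KKT conditions.

Our tools are classical. Theorem 1 is an instance of the Gibbs variational principle, and we give its standard proof [4]. The identity behind Theorem 2 is a Pythagorean relation in the manner of Csiszár [5]. Theorem 3 compares a Lagrangian pointwise, as in the Neyman-Pearson lemma [6] and Everett's method [7].

Holding a receiver exactly at her threshold is familiar from Bayesian persuasion [8]. An attacker who imitates normal traffic proportionally against a randomizing detector appears in [9].

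## II. Problem Formulation of Passive Detectors

### A. The Threat Model

The message space $M$ carries a $\sigma$-finite measure $dm$, which is Lebesgue measure in [1]. All sets and functions are measurable, and uniqueness is understood up to null sets. Normal and abnormal users have probability densities $f_0$ and $f_1$. A strategy of the attacker is a pair $\sigma=(\sigma_0,\sigma_1)$ of probability densities that replace them.

Fix $0<\lambda<\infty$, and write
$$\kappa=e^{-1/\lambda},\qquad D(p\|f)=\int p\ln\frac pf .$$
Against a decision rule $\delta:M\to[0,1]$, the attacker pays
$$C_\delta(\sigma)=\int\delta\sigma_1+\lambda D(\sigma_0\|f_0)+\lambda D(\sigma_1\|f_1).\tag{1}$$
We write $C_R$ when $\delta$ is the indicator of a set $R$. The objective of [1] is $C_R$, where $R$ is the set on which the detector rejects with probability one.

We use two facts. First, $\ln u\le u-1$ gives
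$$x\ln\frac xa\ \ge\ x-a\qquad(x\ge0,\ a>0),\tag{2}$$
with equality only at $x=a$. Hence $D(p\|f)\ge0$ for probability densities, with equality only if $p=f$.

Second, if $q=fe^{g}$ is a probability density and $g$ is bounded, then every probability density $p$ satisfies
$$D(p\|f)=D(p\|q)+\int gp .\tag{3}$$
This follows by integrating $\ln(p/f)=\ln(p/q)+g$ against $p$. The two sides are finite or infinite together.

### B. The Attacker's Equilibrium Strategies

A passive detector's rule does not depend on $\sigma$.

**Theorem 1.** *For any rule $\delta$, the unique minimizer of $C_\delta$ is*
$$\hat\sigma_0=f_0,\qquad \hat\sigma_1=\frac{f_1e^{-\delta/\lambda}}{Z},\qquad Z=\int f_1e^{-\delta/\lambda}.$$

*Proof.* By (3) with $g=-\delta/\lambda-\ln Z$,
$$C_\delta(\sigma)/\lambda=-\ln Z+D(\sigma_0\|\hat\sigma_0)+D(\sigma_1\|\hat\sigma_1).\qquad\blacksquare$$

Taking $\delta$ to be the indicator of the Neyman-Pearson region of rejection gives [1, Theorem 1].

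## III. The Formulation of a Proactive Detector

### A. The Signaling Game

As in [1, Assumption 1], $f_0$ and $f_1$ have a common support. Strategies of finite cost vanish outside it, so we take $f_0,f_1>0$ on $M$.

The proactive detector rejects when the posterior probability of a normal user is below a level $\alpha\in(0,1)$. With priors $p(H_0),p(H_1)>0$, Bayes' rule gives the region of rejection
$$R(\sigma)=\{\sigma_1>\beta\sigma_0\},\qquad \beta=\frac{p(H_0)}{p(H_1)}\Big(\frac1\alpha-1\Big)>0.\tag{4}$$

In [1], the two players' problems are solved subject to consistency of beliefs. We make this explicit.

**Definition 1.** A strategy $\sigma$ is *consistent* with a set $R$ if $R(\sigma)=R$. A *consistent equilibrium* is a pair $(\sigma^*,R)$ such that $\sigma^*$ is consistent with $R$ and minimizes $C_R$ among all strategies consistent with $R$.

The constraints are thus $\sigma_1>\beta\sigma_0$ on $R$ and $\sigma_1\le\beta\sigma_0$ off $R$. This is the program whose KKT conditions are solved in the appendix of [1]. Section III-C examines the two ways of dropping the constraints.

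### B. Equilibrium Analysis

For a scale $\zeta>0$ and a cutoff $\tau\in[e^{1/\lambda},\infty)$, put
$$t=\zeta\,\frac{f_1}{f_0},\qquad\theta=\frac{\beta}{1+\beta},$$
and partition $M$ into
$$M_0=\{t<1\},\qquad M_*=\{1\le t\le\tau\},\qquad M_1=\{t>\tau\}.\tag{5}$$
The cutoff in [1] is $\tau=e^{1/\lambda}$. When $\tau>e^{1/\lambda}$, we also allow any part of $\{t=\tau\}$ to be moved from $M_*$ to $M_1$. Define
$$(\sigma_0^*,\sigma_1^*)=\begin{cases}(c_0f_0,\ c_1f_1)&\text{on }M_0,\\[2pt] (c_0f_0\,t^{\theta},\ c_1f_1\,t^{\theta-1})&\text{on }M_*,\\[2pt] (c_0f_0,\ \kappa c_1f_1)&\text{on }M_1,\end{cases}\tag{6}$$
where $c_0,c_1\in(0,\infty)$ make both functions integrate to one.

**Assumption 1 (Balance).** $c_1=\beta\zeta c_0$.

Written out, the assumption says that the following quantity vanishes:
$$\frac{\beta\zeta}{c_1}-\frac1{c_0}=\int_{M_0}(\beta t-1)f_0+(\beta-1)\int_{M_*}t^\theta f_0+\int_{M_1}(\beta\kappa t-1)f_0 .\tag{7}$$
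For $\tau=e^{1/\lambda}$, this is the equation in [1, Assumption 3] with its terms collected. That assumption also requires
$$\sup(f_0/f_1)\le\zeta\le e^{1/\lambda}\sup(f_0/f_1),\tag{8}$$
which we do not need. The case $\tau=e^{1/\lambda}$ of the next theorem is [1, Proposition 3], with equilibrium understood as in Definition 1.

**Theorem 2.** *Under Assumption 1, the following hold.*

*(a) $M_0$, $M_*$ and $M_1$ are exactly the sets on which $\sigma_1^*/\sigma_0^*$ is below, equal to and above $\beta$.*

*(b) $\sigma^*$ is the unique minimizer of $C_{M_1}$ among all strategies with $\sigma_1\le\beta\sigma_0$ on $M_*$, and its cost is $\lambda\ln(c_0c_1)$.*

*In particular, $(\sigma^*,M_1)$ is a consistent equilibrium.*

*Proof.* Balance gives $c_1f_1=\beta t\,c_0f_0$. So $\sigma_1^*/\sigma_0^*$ equals $\beta t$, $\beta$ and $\beta\kappa t$ on the three regions, which proves (a).

Each $\ln(\sigma_i^*/f_i)$ is bounded. Apply (3) with $q=\sigma_i^*$ for $i=0,1$, and add. The factor $\kappa$ in (6) cancels the detection term of (1), leaving, for every strategy $\sigma$,
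$$\boxed{\ \frac{C_{M_1}(\sigma)}{\lambda}=\ln(c_0c_1)+D(\sigma_0\|\sigma_0^*)+D(\sigma_1\|\sigma_1^*)+\int_{M_*}\frac{\ln t}{1+\beta}\,(\beta\sigma_0-\sigma_1).\ }\tag{9}$$
Since $t\ge1$ on $M_*$, the last three terms are nonnegative for the strategies in (b). By (a), they all vanish at $\sigma^*$. The two divergences vanish together only there. $\blacksquare$

**Remark.** Up to the factor $\lambda$, the weight in the last term of (9) is the multiplier computed in [1]. Here it appears on taking the logarithm of (6).

### C. Deviations without the Consistency Constraint

*1) The detector observes the deviation.* The attacker now minimizes the nonconvex function
$$C(\sigma)=C_{R(\sigma)}(\sigma)$$
over all strategies. The right cutoff for this problem comes from the function
$$G(x)=\begin{cases}\beta(1-\kappa)x,&0<x\le1,\\ (1+\beta)x^\theta-1-\beta\kappa x,&x\ge1.\end{cases}\tag{10}$$
It is positive on $(0,1]$, concave on $[1,\infty)$, and tends to $-\infty$. So it has a single zero $T$, and is positive before $T$ and negative after it. Since $G(1/\kappa)=(1+\beta)(\kappa^{-\theta}-1)>0$, we have $T>e^{1/\lambda}$.

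**Theorem 3.** *Let $\tau=T$, and let Assumption 1 hold. Then $\sigma^*$ minimizes $C$ over all strategies. Every minimizer agrees with $\sigma^*$ almost everywhere off $\{t=T\}$, and its likelihood ratio lies almost everywhere outside $(\beta,\beta\kappa T)$.*

For Lebesgue densities, the hypothesis can always be met.

**Proposition 1.** *Some choice of $\zeta$ and of the partition (5) satisfies Assumption 1 in each of these cases:*

*(i) $dm$ is atomless and $\tau>e^{1/\lambda}$;*

*(ii) every level set of $f_1/f_0$ is null and $\tau\ge e^{1/\lambda}$.*

Both proofs are in the appendix.

The strategy of [1] has likelihood ratio $\beta\kappa t$ wherever $t>e^{1/\lambda}$. For atomless $dm$, it therefore fails to minimize $C$ whenever its set $\{e^{1/\lambda}<t<T\}$ has positive measure. Intuitively, a message just above the threshold can be brought down to it cheaply, and its whole mass then escapes detection.

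*2) The detector does not observe the deviation.* Her rule is then fixed, and Theorem 1 forces $\sigma_0=f_0$. Formula (6) generally violates this, as Section V shows.

The regions of [1] do survive, with different densities, if the detector randomizes on ties and the attacker pays (1). Take
$$\delta=\min\{1,\max\{0,\lambda\ln t\}\}.$$
The constant $Z$ of Theorem 1 is continuous in $\zeta$ and lies in $[\kappa,1]$, so we can choose $\zeta$ with $\beta\zeta Z=1$. The attacker's best response then has likelihood ratio $\beta te^{-\delta/\lambda}$. This is below, equal to and above $\beta$ on the regions (5) with $\tau=e^{1/\lambda}$. Hence $\delta$ is in turn a threshold test at $\beta$ for that response.

## IV. Detectors under Repeated Observations

In the multistage model of [1, Proposition 5], the attacker solves a one-stage problem after each history. Suppose the messages so far are $m_1,\dots,m_{j-1}$, sent under strategies $\sigma^{(1)},\dots,\sigma^{(j-1)}$ of the form (6). By Bayes' rule, the test at level $\alpha_j$ is (4) with threshold
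$$\beta_j=\frac{p(H_0)}{p(H_1)}\Big(\frac1{\alpha_j}-1\Big)\prod_{k<j}\frac{\sigma_0^{(k)}(m_k)}{\sigma_1^{(k)}(m_k)}\in(0,\infty).$$
Our results hold for every positive threshold, so they apply to each stage problem with $\beta_j$ in place of $\beta$. We make no claim about the sum of the costs over stages.

## V. Case Study: Two-Level Densities

Let $M=[0,1]$, $f_0=1$, $\beta=1/2$ and $\lambda=1/\ln2$. Then $\kappa=1/2$, $\theta=1/3$ and $T=8$, while the cutoff of [1] is $2$.

### A. An Observed Deviation

Let $f_1=2/7$ on $[0,\frac12]$ and $f_1=12/7$ on $(\frac12,1]$. For $\zeta=7/2$, the function $t$ takes the values $1$ and $6$. With $\tau=2$ we get $c_0=1$ and $c_1=7/4=\beta\zeta c_0$. Condition (8) also holds, so all the assumptions of [1] are met. The strategy (6) has detection rate $3/4$ and cost
$$C(\sigma^*)=\log_2\tfrac74\approx0.8074 .$$

Compare it with the following strategy.

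| | $[0,\frac12]$ | $(\frac12,\frac35]$ | $(\frac35,1]$ |
|---|---|---|---|
| $\sigma_0$ | $1$ | $5/3$ | $5/6$ |
| $\sigma_1$ | $1/2$ | $5/6$ | $5/3$ |

The detector rejects only on the last interval, and
$$C(\sigma)=\tfrac23+\tfrac16\log_2\tfrac53+\tfrac13\log_2\tfrac56+\tfrac14\log_2\tfrac74+\tfrac1{12}\log_2\tfrac{35}{72}+\tfrac23\log_2\tfrac{35}{36}\approx0.7898 .$$
So the strategy of [1] does not minimize $C$.

Theorem 3 gives the exact minimum. Take $\zeta=14/3$, so that $t$ takes the values $4/3$ and $8$, and put $a=(4/3)^{1/3}$. If $M_1\subset(\frac12,1]$ has length $w$, then (7) equals $2w-\frac12-\frac a4$. Balance therefore holds at $w=(2+a)/8$, where $c_0=8/(6+3a)$. The minimum cost is $\log_2(7c_0^2/3)\approx0.7873$, with detection rate $2/3$.

### B. An Unobserved Deviation

Let $t=2$ on $[0,\frac12]$ and $t=4+2^{4/3}$ on $(\frac12,1]$. Put $\zeta=3+2^{1/3}$ and $f_1=t/\zeta$. With $\tau=2$, the quantity (7) vanishes and (8) holds. The two values of $\sigma_0^*$ are in the ratio $2^{1/3}:1$, so $\sigma_0^*\ne f_0$. By Theorem 1, $\sigma^*$ is not an unconstrained best response to any fixed rule.

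## VI. Conclusion

The passive and proactive formulas of [1] both follow from a change of reference density in the KL divergence. For the proactive detector, identity (9) gives optimality among consistent strategies, uniqueness and the cost at once. The consistency constraint cannot be removed from that statement. An attacker who can also move the region of rejection should use the same formula with the cutoff $e^{1/\lambda}$ replaced by the root $T>1$ of
$$(1+\beta)\,T^{\beta/(1+\beta)}=1+\beta e^{-1/\lambda}\,T .$$

## Appendix

### A. Proof of Theorem 3

Let $\sigma$ be any strategy. Put $R=R(\sigma)$ and $s=\max\{1,t\}^{1/(1+\beta)}\ge1$, and define
$$(q_0,q_1)=\begin{cases}(c_0f_0\,s^\beta,\ c_1f_1/s)&\text{off }R,\\ (c_0f_0,\ \kappa c_1f_1)&\text{on }R.\end{cases}$$
The same definition with $M_1$ in place of $R$ gives $\sigma^*$.

Since $c_1f_1=\beta t\,c_0f_0$, the sum of the entries in the first row minus the sum in the second is $c_0f_0\,G(t)$. Also, $\{t>T\}\subset M_1\subset\{t\ge T\}$. So at every message $\sigma^*$ uses a row with the larger sum, and
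$$q_0+q_1\le\sigma_0^*+\sigma_1^*.\tag{11}$$
The inequality is strict wherever $t\ne T$ and the sets $R$ and $M_1$ disagree.

Off $R$ we have $\beta\sigma_0\ge\sigma_1$. Using this, (2) and (11), we obtain at every message
$$\begin{aligned}\frac{\mathbf 1_R\,\sigma_1}{\lambda}+\sum_{i=0}^1\sigma_i\ln\frac{\sigma_i}{c_if_i}&=\sum_{i=0}^1\sigma_i\ln\frac{\sigma_i}{q_i}+\mathbf 1_{M\setminus R}\,(\beta\sigma_0-\sigma_1)\ln s\\ &\ge\sum_{i=0}^1(\sigma_i-q_i)\ \ge\ \sum_{i=0}^1(\sigma_i-\sigma_i^*).\end{aligned}$$
The first expression integrates to $C(\sigma)/\lambda-\ln(c_0c_1)$, and the last integrates to zero. By Theorem 2, $C(\sigma^*)=\lambda\ln(c_0c_1)$. Hence $C(\sigma)\ge C(\sigma^*)$.

If $\sigma$ is also a minimizer, both inequalities are equalities almost everywhere. Then, up to null sets, $\sigma=q$ and $R$ agrees with $M_1$ off $\{t=T\}$. Thus $\sigma=\sigma^*$ off that level set. Finally, $\sigma_1/\sigma_0=\beta\kappa t\ge\beta\kappa T$ on $R$, and $\sigma_1/\sigma_0\le\beta$ off $R$. $\blacksquare$

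### B. Proof of Proposition 1

Let $B(\zeta)$ be the value of (7) when all of $\{t=\tau\}$ is placed in $M_*$, and $B^+(\zeta)$ its value when all of it is placed in $M_1$. Since $\int tf_0=\zeta$, we can write
$$B(\zeta)=\beta\kappa\zeta+\int b(t)f_0,\qquad b(x)=\begin{cases}\beta(1-\kappa)x-1,&0<x<1,\\ (\beta-1)x^\theta-\beta\kappa x,&1\le x\le\tau,\\ -1,&x>\tau.\end{cases}$$
The function $b$ is bounded and left-continuous, and its only possible jump is at $\tau$. By bounded convergence, $B$ is left-continuous with right limits $B^+$, and $B(\zeta)\to-1$ as $\zeta\to0$. Also $B(\zeta)\to\infty$ as $\zeta\to\infty$. So $\zeta=\sup\{z:B(z)\le0\}$ is positive and finite, and
$$B(\zeta)\le0\le B^+(\zeta).$$

In case (ii), $B^+=B$, so $B(\zeta)=0$.

In case (i), moving a set $E\subset\{t=\tau\}$ into $M_1$ changes (7) by a fixed multiple of $\int_Ef_0$. A finite atomless measure takes every value between zero and its total mass [10]. Hence (7) takes every value between $B(\zeta)$ and $B^+(\zeta)$, including zero. $\blacksquare$
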